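# A Conservatism Dichotomy for Robust Model Predictive Control Based on Concentric Containers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust model predictive control with concentric containers replaces multiplicative uncertainty by an additive disturbance of fixed shape and free size. This paper determines for which uncertainty sets the cost of this replacement is bounded. The plant is linear and discrete-time, its prestabilizing gain is given, and the model error varies arbitrarily in time within a symmetric polytope. The polytope is called *fillable* if every container has a point whose disturbance set covers a fixed fraction of the disturbance set of the whole container.

For a fillable polytope, containers attain the true robust stability margin up to a factor that depends only on the polytope and the plant order $n$. For every other polytope, no semialgebraic test attains any fixed fraction of that margin on all plants of order four. This excludes ellipsoidal, polynomial and polytopic certificates of every fixed size. In the fillable case, $n+1$ containers and a sufficiently long horizon also recover $1-\varepsilon$ times any admissible symmetric convex robust invariant set of the given gain, once both uncertainties are scaled by a constant multiple of $\varepsilon$. The constants in these guarantees are not explicit.

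## I. Introduction

Robust model predictive control (RMPC) must enforce constraints under additive disturbance and model error. Model error is harder to handle, because the disturbance it produces depends on the uncertain future state. Tractable methods bound it by linear matrix inequalities (LMIs) [2], by polytopic tubes [3], [4], or by an additive over-approximation [5], [6].

Han, Zhang, Shi and Zhao [1] proposed an economical method of the last kind. Predicted states and inputs are enclosed in scaled copies of one polytope, called a container. The disturbances generated by the container are then propagated through varying tubes as in [7]. They improve the container, compare the method with homothetic tubes on an example, and ask for more flexible containers. Two questions remain. How much robustness does the best container lose? When the loss is unbounded, can another design of bounded complexity avoid it?

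Earlier impossibility results concern exactness. Robust stability under time-varying uncertainty is not a semialgebraic property [8]. No class of Lyapunov functions of bounded complexity certifies every stable system [9]–[11], and exact LMI reformulations are obstructed for the same reason [12]. These results leave open whether a fixed certificate can always recover one percent of the tolerable uncertainty.

Earlier approximation results measure a different loss. Ellipsoids and polynomials approximate the joint spectral radius [13], [14], but the approximation factor also scales the nominal dynamics. This gives no uniform guarantee for lightly damped or rapidly sampled plants. The matrix cube theorem [15] scales only the uncertainty, but its benchmark is quadratic stability. Comparison with true stability was posed for a scalar loop in [16].

This paper answers both questions for time-varying uncertainty in a symmetric polytope, with the prestabilizing gain held fixed. The contributions are the following.

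- Under a geometric condition on the polytope, called fillability, one container attains the true margin up to a factor that is uniform over all plants of a given order (Theorem 1).
- Under the same condition, a Minkowski sum of at most $n+1$ containers has a guaranteed region of attraction for suitably reduced uncertainty (Theorem 2). One container is not enough for this guarantee.
- Without fillability, every semialgebraic test has unbounded conservatism on plants of order four (Theorem 3). Thus, if any such test has bounded conservatism, so do concentric containers.

Section II states the problem. Section III gives the guarantees, and Section IV proves the dichotomy. Sections V–VII contain examples, a discussion and conclusions. The longer proofs are in the Appendix.

**Notation:** Symmetric means symmetric about the origin. A *body* is a compact convex symmetric set with nonempty interior. The gauge of a compact convex symmetric set $Z$, defined on its span, is $|\cdot|_Z$. The Euclidean norm and unit ball are $|\cdot|$ and $\mathbb B$, and $\oplus$ is Minkowski addition. For a set $\mathbb Q$ of matrices, $\mathbb QZ$ is the *convex hull* of $\{\Delta z:\Delta\in\mathbb Q,\ z\in Z\}$. Finally, $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$.

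## II. Problem Formulation and Preliminaries

Consider
$$
x(t+1)=A_nx(t)+B_nu(t)+w(t)+E\Delta(t)F\begin{bmatrix}x(t)\\u(t)\end{bmatrix},\qquad \begin{bmatrix}x(t)\\u(t)\end{bmatrix}\in\mathbb Z, \tag{1}
$$
where $x(t)\in\mathbb R^n$, $w(t)\in\mathbb W$ and $\Delta(t)\in\mathbb P\subset\mathbb R^{p\times q}$.

**(A1)** $\mathbb Z$ and $\mathbb W$ are polytopes with the origin in their interiors, and $\mathbb W$ is symmetric.

**(A2)** $\mathbb P$ is a symmetric polytope, possibly with empty interior. Every sequence $\Delta(t)\in\mathbb P$ is admissible.

**(A3)** A gain $K$ is given, and $A=A_n+B_nK$ is Schur.

Put $\Pi=\begin{bmatrix}I\\K\end{bmatrix}$, $C=F\Pi$ and $\mathbb Q=E\mathbb PC$. The triple $(A,E,C)$ is a *plant of order $n$*. Its true margin and its container margin are
$$
\begin{aligned}
r_*&=\sup\{r\ge0:\ (A+r\mathbb Q)S\subseteq S\ \text{ for some body }S\},\\
r_c&=\sup\{r\ge0:\ AS\oplus r\mathbb QS\subseteq S\ \text{ for some body }S\}.
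\end{aligned}
$$
The quadratic margin $r_q$ is defined like $r_*$, with $S$ an ellipsoid. Clearly $r_c,r_q\le r_*$.

Products of matrices in $A+r\mathbb Q$ are unbounded for $r>r_*$ and decay exponentially for $r<r_*$. For the decay, take $r<r'<r_*$ and use the gauge of a body invariant at level $r'$. A product of length $T$ then has norm at most $1-(1-r/r')^T(1-\|A^T\|)$.

A *test* of order $n$ is a semialgebraic set of plants of order $n$, all satisfying $r_*\ge1$. It has *bounded conservatism* if, for some $\kappa$, it contains every plant with $r_*>\kappa$. The existence of an invariant ellipsoid defines a test. So does the existence of an invariant polytopic body with a fixed number of facets, or of a polynomial Lyapunov function of fixed degree.

The objective is to decide, from $\mathbb P$ alone, whether containers or any test have bounded conservatism. Four known facts are used.

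**(F1)** Let $D$ be compact, convex and symmetric, of dimension $l$. It contains a basis of its span in whose coordinates $D\subseteq[-1,1]^l$ (Auerbach). It also lies between an ellipsoid and $\sqrt l$ times that ellipsoid (John).

**(F2)** [17] Let $\Omega\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $\Omega'\subseteq\Omega$ have relative volume at least $\eta$. Every real polynomial $f$ of degree at most $l$ satisfies $\sup_\Omega|f|\le(4d/\eta)^l\sup_{\Omega'}|f|$.

**(F3)** [18, Theorem A] Let $\mathcal G$ be a bounded set of $l\times l$ matrices with joint spectral radius $\hat\rho(\mathcal G)$. In every operator norm, $\|\mathcal G^l\|\le c_l\,\hat\rho(\mathcal G)\|\mathcal G\|^{l-1}$, where $c_l$ depends only on $l$.

**(F4)** [19] Sets defined by first-order formulas in polynomial inequalities are semialgebraic. A positive semialgebraic function on $(0,1)$ is asymptotic to $c\nu^a$ as $\nu\downarrow0$, for some $c>0$ and rational $a$.

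## III. Guarantees for Container-Based RMPC

### A. RMPC Controller

Fix polytopic containers $\mathbb Z_0,\dots,\mathbb Z_{n_c}$, each with the origin in its interior. The controller minimizes $\sum_{k<N}|v(k)|^2$ over $v(k)$ and $\lambda_j(k)\ge0$, subject to, for $0\le k<N$,
$$
\begin{aligned}
&\bar x(0)=x(t),\qquad \bar u(k)=K\bar x(k)+v(k),\qquad \bar x(k+1)=A_n\bar x(k)+B_n\bar u(k),\\
&\mathbb E(0)=\{0\},\qquad \mathbb E(k+1)=A\mathbb E(k)\oplus\mathbb W\oplus\bigoplus_j\lambda_j(k)E\mathbb PF\mathbb Z_j,\\
&\begin{bmatrix}\bar x(k)\\ \bar u(k)\end{bmatrix}\oplus\Pi\mathbb E(k)\subseteq\mathbb Z\cap\bigoplus_j\lambda_j(k)\mathbb Z_j,\qquad \bar x(N)\oplus\mathbb E(N)\subseteq S_f .
\end{aligned}\tag{2}
$$
It applies $\bar u(0)$. The terminal set $S_f$ is a nonempty polytope with
$$
\Pi S_f\subseteq\mathbb Z\cap\mathbb Z_0,\qquad AS_f\oplus\mathbb W\oplus E\mathbb PF\mathbb Z_0\subseteq S_f. \tag{3}
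$$
With one container, this is the method of [1]. As there, the *region of attraction* is the set of states at which (2) is feasible.

Evaluating support functions at the facet normals of $\mathbb Z$, $S_f$ and $\bigoplus_j\mathbb Z_j$ makes (2) linear in $(v,\lambda)$, so the online problem is a quadratic program. The recursive feasibility argument of [1] also carries over. The successor state lies in $\bar x(1)\oplus\mathbb E(1)$, so the shifted plan has its tubes inside the old ones. By (3), it can be extended with $v=0$ and $\lambda=(1,0,\dots,0)$.

For compact convex symmetric $D$ and $\delta\ge0$, define
$$
\mathcal R_\varrho(D)=\bigoplus_{k\ge0}\varrho^{-k-1}A^kD,\qquad
\gamma(\delta)=\inf\{\gamma>0:\ \mathcal R_{1+\delta}(\mathbb QZ)\subseteq\gamma Z\text{ for some body }Z\}.
$$
The number $\gamma(0)$ is an $\ell_1$ loop gain in the spirit of [21], minimized over all norms.

**Property 1.** (i) $r_c=1/\gamma(0)$. (ii) Condition (3) implies $r_c\ge1$. If $r_c>1$, then (3) can be met for all sufficiently small $\mathbb W$.

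*Proof.* Iterating $AS\oplus r\mathbb QS\subseteq S$ gives $r\mathcal R_1(\mathbb QS)\subseteq S$. Conversely, let $\mathcal R_1(\mathbb QZ)\subseteq\gamma Z$ and $r\gamma<1$. For small $\epsilon>0$, the body $S=\mathcal R_1(r\mathbb QZ\oplus\epsilon\mathbb B)$ lies in $Z$. Hence $AS\oplus r\mathbb QS\oplus\epsilon\mathbb B\subseteq S$, which proves (i).

If $r_c>1$, take $r=1$ above. Scale $S$ to satisfy the constraints, and use the slack to approximate it by a polytope $S_f$ and to thicken $\Pi S_f$ into a container. Finally, (3) gives $\mathbb W\subseteq S_f$ and $AS_f\oplus\mathbb QS_f\subseteq S_f$. The body $S_f\cap(-S_f)$ then shows $r_c\ge1$. ∎

### B. Fillable Uncertainty

**Definition 1.** A compact convex symmetric set $\mathbb P$ of matrices is *$\phi$-fillable* if every nonempty compact convex set $Z$ contains a point $z$ with $\mathbb PZ\subseteq\phi\,\mathbb Pz$. It is *fillable* if this holds for some finite $\phi$.

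If $\mathbb P$ is $\phi$-fillable, so is $E\mathbb PC$. The next lemma passes from one filling point to most points.

**Lemma 1.** Let $\mathbb P\subset\mathbb R^{p\times q}$ be $\phi$-fillable and $0<\eta<1$. Let $z(\cdot)$ be affine on a compact convex set $\Omega\subset\mathbb R^d$ with nonempty interior. There is $c=c(p,d,\phi,\eta)>0$ such that $c\,\mathbb Pz(\Omega)\subseteq\mathbb Pz(s)$ for all $s$ outside a set of relative volume at most $\eta$.

*Proof.* Choose $s_0$ with $\mathbb Pz(\Omega)\subseteq\phi\mathbb Pz(s_0)$, and an Auerbach basis $\Delta_1z(s_0),\dots,\Delta_lz(s_0)$ of $\mathbb Pz(s_0)$. In these coordinates $\mathbb Pz(\Omega)\subseteq[-\phi,\phi]^l$. Let $V(s)$ have columns $\Delta_iz(s)$. Its determinant is a polynomial of degree at most $l$ that equals $1$ at $s_0$.

By (F2), $|\det V(s)|\ge\frac12(\eta/4d)^l$ outside a set of relative volume at most $\eta$. At such points Cramer's rule bounds $V(s)^{-1}$. The claim follows because $\mathbb Pz(s)$ contains the symmetric convex hull of the columns of $V(s)$. ∎

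**Property 2.** Fillability depends only on the span of $\mathbb P$. The Minkowski sum of two fillable sets is fillable, with a constant depending only on their constants and the dimensions. In addition, $\mathbb P$ is fillable if its span is generated by rank-one matrices, or if $\mathbb Pz$ has nonempty interior for every $z\ne0$.

*Proof.* Compact convex symmetric sets with equal spans contain multiples of each other. For sums, Lemma 1 with $\eta=1/3$ gives a common filling point. A symmetric segment of rank-one matrices is $1$-fillable, which settles the rank-one case. In the last case, compactness gives $\mathbb Pz\supseteq c|z|\mathbb B$, and one takes a longest vector of $Z$. ∎

### C. Margin and Region of Attraction

**Theorem 1.** For every $n$ and $\phi$ there is $\kappa_0(n,\phi)<\infty$ such that
$$r_c\le r_*\le\kappa_0\,r_c$$
for every Schur matrix $A\in\mathbb R^{n\times n}$ and every $\phi$-fillable set $\mathbb Q\subset\mathbb R^{n\times n}$.

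*Proof.* See Appendix A. ∎

**Theorem 2.** There is $\kappa_1(n,\phi)<\infty$ with the following property. Assume (A1)–(A3), let $\mathbb P$ be $\phi$-fillable, and let $S$ be a body with
$$(A+\mathbb Q)S\oplus\mathbb W\subseteq S,\qquad \Pi S\subseteq\mathbb Z .$$
Let $0<\varepsilon<1$ and $a=\varepsilon/\kappa_1$. For the uncertainty $(a\mathbb P,a\mathbb W)$, there are at most $n+1$ parallelotope containers, a terminal set satisfying (3), and a horizon $N$ for which the region of attraction contains $(1-\varepsilon)S$.

*Proof.* See Appendix B. ∎

If $\mathbb Z$ is symmetric, $S$ may be the maximal robust invariant set of $u=Kx$, whenever that set is nonempty.

**Remark 1.** One container is not enough in Theorem 2. Take $B_n=0$, $A=\operatorname{diag}(1-\delta,0,1-\delta,0)$ and the fillable set
$$\mathbb Q=\{\theta_1e_1e_2^\top+\theta_2e_4e_3^\top:\ |\theta_i|\le1\},$$
acting on the state only. Let the state constraint be $S=\{|x_1|+2|x_2|\le1,\ |x_3|\le1,\ |x_4|\le2\}$, which is robustly invariant for small $\mathbb W$.

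Suppose that a one-container plan for $a\mathbb Q$ is feasible at $(0,\frac14,\frac12,0)\in\frac12S$, and extend it indefinitely by (3). Let $c_2,c_3$ be the maxima of $|x_2|,|x_3|$ on the container. Then $\lambda(0)\ge1/(4c_2)$ and $\lambda(k)\ge(1-\delta)^k/(2c_3)$. The constraints on $x_4$ and $x_1$ give
$$\frac{ac_3}{4c_2}\le2,\qquad \frac{ac_2\,k(1-\delta)^{k-1}}{2c_3}\le1 .$$
Multiplying them and taking $k=\lceil1/\delta\rceil$ yields $a=O(\sqrt\delta)$.

### D. Choice of Container

The following estimates are used here and in the Appendix. Part (a) uses the Hankel argument of Boyd and Doyle [20], and part (b) is a Bernstein–Walsh estimate. Let $\zeta_1,\dots,\zeta_n$ be the eigenvalues of $A$, and put
$$\mathcal F_\varrho(D)=\operatorname{conv}\{\operatorname{Re}(s(zI-A)^{-1})d:\ |z|=\varrho,\ s\in\mathbb C,\ |s|\le1,\ d\in D\}.$$

**Lemma 2.** Let $D$ and $Z$ be compact, convex and symmetric. Let $0<\varrho\le R$ and $R\ge1$, with no eigenvalue of modulus $\varrho$. Let $P$ be the spectral projector for the eigenvalues of modulus below $\varrho$. Then:

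(a) $\mathcal R_\varrho(PD)\subseteq2n^2\mathcal F_\varrho(D)$.

(b) $\mathcal F_\varrho(D)\subseteq\prod_i\Big(1+\frac{2(R-\varrho)}{|\varrho-|\zeta_i||}\Big)\mathcal R_R(D)$.

(c) If $\mathcal R_\varrho(D)\subseteq Z$, then $\sum_k\varrho^{-k-1}\max_{d\in D}|A^kd|_Z\le n$.

*Proof.* Fix $y$, and put $g(z)=y^\top(zI-A)^{-1}d$ and $g_k=\varrho^{-k-1}y^\top A^kPd$. The $g_k$ are the Fourier coefficients of negative index of $g$ on $|z|=\varrho$. The Hankel matrix $(g_{i+j})$ therefore has norm at most $\max_{|z|=\varrho}|g|$, and its rank is at most $n$. Every $g_k$ lies on its diagonal or first superdiagonal, so $\sum|g_k|$ is at most twice its trace norm. Summing over an Auerbach basis of $D$ and comparing support functions proves (a).

For (b), apply the maximum principle on $|z|\le R$ to $g(z)\prod_iR(z-\zeta_i)/(R^2-\bar\zeta_iz)$. Each factor has modulus $1$ on $|z|=R$. On $|z|=\varrho$ its reciprocal has modulus at most $(R^2-\varrho|\zeta_i|)/(R|\varrho-|\zeta_i||)$, which is at most the stated factor.

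For (c), evaluate support functions at the coordinate functionals of an Auerbach basis of $Z$, and add the results. ∎

A container within a polynomial factor of the best margin can be found by linear algebra. Let $\Delta_1,\dots,\Delta_d$ be an Auerbach basis of $\mathbb Q\neq\{0\}$, and let $\rho$ be the spectral radius of the linear map
$$\mathcal L(X)=\sum_{k\ge0}(k+1)A^k\Big(\sum_i\Delta_iX\Delta_i^\top\Big)(A^\top)^k .$$

**Property 3.** $\sqrt{\rho/(dn^3)}\le1/r_c\le2n\sqrt{d\rho}$. If $\beta>\rho$ and $X=I+\mathcal L(X)/\beta$, then $Z=X^{1/2}\mathbb B$ satisfies $\mathcal R_1(\mathbb QZ)\subseteq2n\sqrt{d\beta}\,Z$.

*Proof.* For $X\succ0$, let $h(y)$ be the support function of $\mathcal R_1(\mathbb QX^{1/2}\mathbb B)$. Consider the $dn$ sequences $y^\top A^k\Delta_iX^{1/2}e_l$. The value $h(y)$ lies between the maximum and the sum of their $\ell_1$ norms. The value $y^\top\mathcal L(X)y$ is the sum of the squared Frobenius norms of their Hankel matrices. Each $\ell_1$ norm lies between $1/\sqrt n$ and $2\sqrt n$ times the corresponding Frobenius norm. Hence
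$$\frac{h(y)^2}{4dn^2}\le y^\top\mathcal L(X)y\le dn^2h(y)^2 .$$
The stated solution $X$ satisfies $X\succeq I$ and $\mathcal L(X)\preceq\beta X$, which gives the inclusion and the upper bound. For the lower bound, replace a container of gain $\gamma$ by its John ellipsoid. This gives $\mathcal L(X)\preceq dn^3\gamma^2X$, so $\rho\le dn^3\gamma^2$. ∎

## IV. The Dichotomy

Say that $\mathbb P$ *hides a rotation* if the segment $[-J,J]$ is a Hausdorff limit of sets $Y^\top\mathbb PX$, with $X\in\mathbb R^{q\times2}$ and $Y\in\mathbb R^{p\times2}$.

**Lemma 3.** A symmetric polytope that hides no rotation is fillable.

*Proof.* On $Y^\top\mathbb PX$, the largest norm of a skew part is at most a fixed multiple of the largest norm of a symmetric part. Otherwise, normalizing the skew parts would produce $[-J,J]$ in the limit. Let $b(y,x)=(y^\top\Delta_ix)_i$, where $\Delta_i$ runs over the vertices of $\mathbb P$. It follows that, for some $\sigma$ and all vectors,
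$$
|b(y_1,x_2)|\le\sigma\big(|b(y_1,x_1)|+|b(y_1,x_2)+b(y_2,x_1)|+|b(y_2,x_2)|\big). \tag{4}
$$
Note that $|b(y,z)|$ is uniformly comparable to the support function of $\mathbb Pz$ at $y$.

First consider segments $\{x+s\xi:|s|\le1\}$. Suppose that their best filling constants tend to infinity along a sequence. For each segment, factor out the vectors $y$ with $b(y,x)=b(y,\xi)=0$. Choose coordinates in the quotient such that
$$b(y,x+s\xi)=(U+sV)y,\qquad U^\top U+V^\top V=I .$$
Along a subsequence, the quotient has a constant positive dimension and $(U,V)$ converges. The limit pencil still satisfies (4).

If the limit pencil were injective at some $s\in[-1,1]$, the filling constants would be bounded. So it has a nonzero polynomial null vector $y(s)$. Fix $s$ with $y(s)\neq0$. The normalization gives $Vy(s)\ne0$, and differentiation gives $Vy+(U+sV)\dot y=0$. Substituting
$$x_1=x+s\xi,\qquad x_2=\epsilon\xi,\qquad y_1=y,\qquad y_2=\epsilon\dot y$$
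in (4) yields $\epsilon|Vy|\le\sigma\epsilon^2|V\dot y|$ for all $\epsilon>0$, a contradiction. Thus all segments have a common filling constant $\phi_1\ge1$.

For a general $Z$, choose a basis $z_1,\dots,z_l\in Z$ of its span with maximal absolute determinant. Then $\mathbb PZ\subseteq\bigoplus_i\mathbb Pz_i$. Applying the segment property $l-1$ times gives $z\in Z$ with $\mathbb Pz_i\subseteq\phi_1^q\mathbb Pz$ for all $i$. Hence $\mathbb P$ is $q\phi_1^q$-fillable. ∎

**Theorem 3.** For a symmetric polytope $\mathbb P$, the following are equivalent.

1. $\mathbb P$ is fillable.
2. For every $n$ there is $\kappa$ with $r_*\le\kappa r_c$ for all plants of order $n$.
3. For every $n$ there is $\kappa$ with $r_*\le\kappa r_q$ for all plants of order $n$.
4. Some test of order four has bounded conservatism.
5. $\mathbb P$ hides no rotation.

*Proof.* Theorem 1 gives 1⇒2.

For 2⇒3 it suffices to show $r_c\le2n\,r_q$. Let $AS\oplus r\mathbb QS\subseteq S$. By (F1), choose coordinates and an injective matrix $L$ with $\mathbb B\subseteq S\subseteq\sqrt n\,\mathbb B$ and $L\mathbb B\subseteq\mathbb QS\subseteq\sqrt n\,L\mathbb B$. Every element of $\mathbb Q$ is then $L\Theta$ with $\|\Theta\|_2\le\sqrt n$. Since $r\mathcal R_1(L\mathbb B)\subseteq\sqrt n\,\mathbb B$, we have $\|(zI-A)^{-1}L\|_2\le2\sqrt n/r$ on $|z|=1$. The bounded real lemma gives $r_q\ge r/(2n)$.

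The existence of an invariant ellipsoid is a test, so 3⇒4. Appendix C proves 4⇒5, and Lemma 3 gives 5⇒1. ∎

A *semialgebraic family* consists of the fibers of one semialgebraic set. For instance, the feasible sets of all quadratic or semidefinite programs of a fixed size, with constraints affine in the state, form such a family. The feasible set of a recursively feasible RMPC is robust control invariant, so the following corollary applies to it.

**Corollary 1.** Let $\mathbb P$ be a symmetric polytope that is not fillable. Fix $\kappa\ge1$ and a semialgebraic family of subsets of $\mathbb R^4$. There is a system (1) with $n=4$ and $B_n=I$ such that:

- from $x(0)=0$, the input $u=0$ satisfies the constraints under $(\kappa\mathbb P,\kappa\mathbb W)$;
- under $(\mathbb P,\mathbb W)$, no nonempty member of the family is robust control invariant within the constraints.

*Proof.* Consider the plants for which some bounded member with nonempty interior is invariant under every matrix in $A+\mathbb Q$. They form a test. By Theorem 3, some plant outside this test has $r_*>\kappa$.

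Take $B_n=I$, $K=0$ and $F=[C\ \ 0]$. Let $\mathbb W$ and the input constraint be the unit cube. Since $\kappa<r_*$, a large enough state constraint cube gives the first claim. A nonempty robust control invariant set is bounded and contains a translate of $\mathbb W$. It is invariant under $A+\mathbb Q$, because $w=-u$ is admissible. It therefore cannot belong to the family. ∎

## V. Examples

**The example of [1].** Its uncertainty has three generators. The third has rank one. The first two act only on the state, through $2\times2$ blocks with determinants $0.00126$ and $-0.00033$. Since these have opposite signs, the span of the two blocks contains two independent rank-one matrices. By Property 2 this uncertainty is fillable, so Theorems 1 and 2 apply to it with any Schur nominal closed loop.

**Other fillable sets.** Property 2 covers every symmetric polytope with nonempty interior, interval matrices, and independent unstructured blocks. It also covers $\{\theta_1I+\theta_2J:|\theta_i|\le1\}$, whose span contains no rank-one matrix.

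**One repeated parameter.** The segment $[-\Delta_0,\Delta_0]$ is fillable exactly when $\operatorname{rank}\Delta_0\le1$, because each $\mathbb Pz$ is a segment. A single parameter of rank two therefore already defeats every test of order four. For containers the loss is visible in the plane. With $A=(1-\delta)I$ and $\mathbb Q=[-J,J]$, one has $r_c=\delta$ and $r_*=\sqrt{2\delta-\delta^2}$.

## VI. Discussion

The fixed shape of a container is not what limits its margin. Consider the recursion $X^+=AX\oplus\mathbb QX\oplus\mathbb W$ from $X=\{0\}$, which uses no container. If it stays bounded, its limit is a body showing $r_c\ge1$. The loss comes from letting $A$ and $\Delta$ act on different points of the tube.

Fillability makes that loss bounded, since most points of a tube can imitate the disturbances of the whole tube. A hidden rotation has the opposite effect. It can reorient part of the state much faster than the nominal dynamics evolve, even after it is scaled down by any fixed factor. An approximate test would then have to compute a stability threshold exactly, and in Appendix C that threshold is an elliptic integral.

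Some limits should be noted. Theorem 1 is proved by contradiction and gives no explicit value of $\kappa_0$. Its growth with $n$ is not determined here. The horizon and terminal set in Theorem 2 depend on the plant. The positive results use the given gain and arbitrarily time-varying uncertainty as their benchmark, and make no comparison with nonlinear feedback or with constant model error.

Symmetry is a mild restriction for the margins. A polytope with the origin in its relative interior lies between two multiples of a symmetric one, so its margins differ from those of the symmetric one by bounded factors.

## VII. Conclusion

For time-varying uncertainty in a symmetric polytope, fillability decides whether conservatism can be bounded uniformly over the plants of each order. When it holds, concentric containers achieve such a bound, and sums of at most $n+1$ containers also give a guaranteed region of attraction. When it fails, no semialgebraic test achieves a bound on plants of order four. The best dependence of the constants on the order is left for future work.

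## Appendix

Throughout, $\alpha_1\ge\dots\ge\alpha_n>0$ are the decay rates $1-|\zeta_i|$, and $\|\cdot\|=|\cdot|_S$.

### A. Proof of Theorem 1

Suppose that the theorem fails. After rescaling $\mathbb Q$, there is a sequence of triples $(A,\mathbb Q,S)$, with $n$ and $\phi$ fixed, such that $(A+\mathbb Q)S\subseteq S$ and $\gamma(0)\to\infty$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to this sequence, and constants do not depend on its index.

The proof passes from fast to slow time scales. Across each spectral gap, it shows that a large container gain would let the actual uncertainty increase the invariant norm.

**Step 1: Reduction to a spectral gap.** Put $\alpha_0=1$. By symmetry, $A$ and all elements of $\mathbb Q$ have norm at most $1$, so $\gamma(\alpha_0)\le1$. Lemma 2(a),(b) gives
$$\gamma(\delta')\le2n^2\Big(1+\frac{2\delta}{\delta'+\alpha_n}\Big)^n\gamma(\delta),\qquad0\le\delta'\le\delta .$$
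In particular $\gamma(0)=O(\gamma(\alpha_n))$. Pass to a subsequence on which all ratios $\alpha_{i+1}/\alpha_i$ converge. It suffices to show that $\gamma(\alpha_i)=O(1)$ implies $\gamma(\alpha_{i+1})=O(1)$. The displayed inequality does this when the ratio has a positive limit. Assume therefore that
$$\delta=\alpha_i,\qquad\delta'=\alpha_{i+1}=o(\delta),\qquad\mathcal R_{1+\delta}(\mathbb QZ^\circ)\subseteq O(1)Z^\circ$$
for some body $Z^\circ$.

Put $\varrho=1-\delta/2$. Let $P_f$ be the spectral projector for the moduli below $\varrho$, let $P_s=I-P_f$, and let $S_s=S\cap\operatorname{range}P_s$. Eventually every eigenvalue modulus is at distance at least $\delta/4$ from $\varrho$. Thus, uniformly in $D$,
$$\mathcal R_\varrho(P_fD)\subseteq O(1)\,\mathcal R_{1+\delta}(D). \tag{A.1}$$
With $D=S$, Lemma 2(c) gives $\sum_l\varrho^{-l}\|A^lP_f\|=O(1/\delta)$. Since $\|A^lP_f\|$ is nonincreasing,
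$$\|A^MP_f\|=O(e^{-\delta M/2})\qquad\text{for }M\ge1/\delta. \tag{A.2}$$

**Step 2: A candidate container.** Let
$$\mathcal G=\{\operatorname{Re}(s(e^{\mathrm i\omega}I-A)^{-1})P_f\Delta:\ |s|\le1,\ \omega\in\mathbb R,\ \Delta\in\mathbb Q\}.$$
For compact convex symmetric $V$, apply (A.1) and Lemma 2(a) to $P_f\mathbb QV$. This gives
$$\mathcal GV\subseteq\mathcal R_\varrho(P_f\mathbb QV)\subseteq O(1)\,\mathcal GV. \tag{A.3}$$
By (A.1) and (A.3), $\mathcal GZ^\circ\subseteq O(1)Z^\circ$. Multiplying $\mathbb Q$ by a small constant does not affect the claim. We may therefore assume that $\hat\rho(\mathcal G)\le\frac12\min\{1,1/c_1,\dots,1/c_n\}$, with $c_l$ as in (F3). Define
$$Z_j=\mathcal G^jS_s,\qquad Z=\operatorname{conv}\bigcup_{0\le j<n}Z_j,\qquad D=\mathbb QZ .$$

Then $\mathcal GZ\subseteq Z$. Indeed, the closed convex hull $Z'$ of all the $Z_j$ is bounded and $\mathcal G$-invariant. Applying (F3) to its gauge gives $\mathcal G^nZ'\subseteq\frac12Z'$. Hence $Z'\subseteq\operatorname{conv}(Z\cup\frac12Z')$, which forces $Z'=Z$.

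Put
$$m_j=\max_{d\in\mathbb QZ_{j-1}}\|P_sd\|,\qquad m=\max_{1\le j\le n}m_j=\max_{d\in D}\|P_sd\| .$$
It remains to prove
$$m=O(\delta'). \tag{A.4}$$
Indeed, (A.3) and (A.4) give $\mathcal R_{1+\delta'}(\mathbb QZ)\subseteq O(1)Z\oplus(m/\delta')S_s\subseteq O(1)Z$. For a sufficiently small $\epsilon>0$, depending on the index, also $\mathcal R_{1+\delta'}(\epsilon\mathbb QZ^\circ)\subseteq O(1)\epsilon Z^\circ\oplus S_s$. The body $Z\oplus\epsilon Z^\circ$ then shows $\gamma(\delta')=O(1)$.

**Step 3: Trajectories on a window.** Suppose that $m/\delta'\to\infty$ along a subsequence. Multiplying $\mathbb Q$ by $a\in(0,1]$ multiplies $m_j$ by $a^j$. It preserves the invariance of $S$, fillability, and the properties of $Z$ with their constants. We may thus arrange that $\delta'=o(m)$ and $m=o(\delta)$. With $M=\lceil(\delta m)^{-1/2}\rceil$,
$$Mm\to0,\qquad\delta M\to\infty,\qquad M\delta'+e^{-\delta M/2}=o(Mm). \tag{A.5}$$

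Pass to a subsequence on which every $m_j/m$ converges, and let $k$ be the first index with a positive limit. By compactness and convexity there are $\xi_0\in S_s$ and a chain
$$d_j\in\mathbb Q\xi_{j-1},\qquad\xi_j=\operatorname{Re}(s_j(e^{\mathrm i\omega_j}I-A)^{-1})P_fd_j,\qquad|s_j|\le1,$$
with $\|P_sd_k\|=m_k$. All of $d_1,\dots,d_k$ lie in $D$.

On $0\le t<M$, a trajectory of $x_{t+1}=(A+\Delta_t)x_t$ satisfies
$$x_t=A^tx_0+(Gw)_t,\qquad w_t=\Delta_tx_t,\qquad(Gw)_t=\sum_{l<t}A^{t-1-l}w_l .$$
Split $G=G_f+G_s$ using $P_f$ and $P_s$. By (A.3) and Lemma 2(c),
$$\sum_l\varrho^{-l}\max_{d\in D}|A^lP_fd|_Z=O(1), \tag{A.6}$$
whereas $|A^lP_sd|_Z\le m$ for $d\in D$. So $G$ has norm at most a constant $\Gamma\ge1$ from $|\cdot|_D$ to $|\cdot|_Z$, and $G_s$ has norm $o(1)$. Both bounds hold for the maximum over time and for the average over time.

Let $x_0$ be uniformly distributed on $S_s$. The set $A^tS_s\subseteq S_s$ has relative volume at least $1-nt\delta'$. For $t\le2M$, the law of $A^tx_0$ is therefore within total variation $2nM\delta'=o(1)$ of the law of $x_0$. Write $\langle\cdot\rangle$ for expectation combined with averaging over $0\le t<M$. Then
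$$\big\langle\|x_0\|-\|A^{2M}x_0\|\big\rangle\le2nM\delta'. \tag{A.7}$$

Given a trajectory, $d\in D$ and $\epsilon>0$, choose $\Delta_t'\in\mathbb Q$ measurably so as to minimize $|e_t|_D$ in
$$\Delta'_tx_t=\epsilon(d+e_t).$$
The choice $\Delta'_t=0$ shows $|e_t|_D\le1$. Call $\langle|e_t|_D\rangle$ the *defect* for $(d,\epsilon)$.

Let $|\chi_t|\le1$, and suppose that $\tilde\Delta_t=\Delta_t+\theta\chi_t\Delta'_t\in\beta\mathbb Q$ with $\beta\Gamma\le\frac12$. The perturbed trajectory from the same $x_0$ satisfies
$$\tilde w-w=\tilde\Delta G(\tilde w-w)+\theta\epsilon\chi(d+e).$$
Hence $\max_t|\tilde w_t-w_t|_D\le4\theta\epsilon$, and
$$\tilde w_t-w_t=\theta\epsilon\big(\chi_t(d+e_t)+r_t\big),\qquad|r_t|_D\le4\beta\Gamma. \tag{A.8}$$

**Step 4: Realizing the chain.** We prove the following for $j=1,\dots,k$.

> $(H_j)$ For every $\eta\in(0,1)$ there is $c>0$ with this property. For every sufficiently small constant $\mu>0$, all late members of the sequence admit random matrices $\Delta_t\in(j-1)\mu\mathbb Q$ whose trajectory has defect at most $\eta$ for $(d_j,c\mu^{j-1})$.

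For $j=1$, take $\Delta_t=0$. Lemma 1 on $S_s$ gives $cd_1\in\mathbb QA^tx_0$ with probability at least $1-\eta/2-o(1)$, which proves $(H_1)$.

Assume $(H_j)$ with $j<k$. Let $\bar c$ be the constant of Lemma 1 for a planar domain and the fraction $\eta/2$. Apply $(H_j)$ with a tolerance $\eta'$, obtaining $\epsilon=c\mu^{j-1}$. Draw $s$ independently and uniformly from the complex unit disc. Use (A.8) with $d=d_j$, $\theta=\mu$, $\beta=j\mu$ and $\chi_t=\operatorname{Re}(se^{\mathrm i\omega_jt})$. The result is $\tilde x_t=\hat x_t(s)+\mu\epsilon b_t$, where
$$
\begin{aligned}
\hat x_t(s)&=x_t+\mu\epsilon\operatorname{Re}\big(se^{\mathrm i\omega_jt}(e^{\mathrm i\omega_j}I-A)^{-1}\big)P_fd_j,\\
\langle|b_t|_Z\rangle&\le\Gamma(\eta'+4j\mu\Gamma)+o(1).
\end{aligned}
$$
The $o(1)$ term accounts for $G_s$ and for the transient of $G_f$, whose average is $O(1/(\delta M))$ by (A.6).

Given $x_t$, the map $\hat x_t$ is affine, and its range contains $x_t\pm\mu\epsilon\xi_j$. By Lemma 1 and symmetry, $\bar c\mu\epsilon\,d_{j+1}\in\mathbb Q\hat x_t(s)$ with probability at least $1-\eta/2$. The defect of $\tilde x$ for $(d_{j+1},\bar c\mu\epsilon)$ is therefore at most $\eta/2+\langle|b_t|_Z\rangle/\bar c$. Choose $\eta'$ small, and then $\mu$ small. This proves $(H_{j+1})$ with the constant $\bar cc$, which does not depend on $\mu$.

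**Step 5: Increasing the invariant norm.** Choose $y=y(x_0)$ of dual norm $1$ with $y^\top A^{2M}x_0=\|A^{2M}x_0\|$. Put $\ell_t(w)=y^\top A^{2M-1-t}P_sw$. Then $|\ell_t(w)|\le\|P_sw\|\le m|w|_D$.

Let $\hat d=P_sd_k/m_k$. By the total variation bound and (A.7), for each $t$ the event
$$\|A^{t+1}x_0-\tfrac34\hat d\|\le\tfrac18,\qquad\|A^{2M}x_0\|\ge\|x_0\|-\tfrac18$$
has probability at least $8^{-n}-o(1)$. On this event $\|A^{2M}x_0\|\ge\frac12$, so $y^\top A^{2M-1-t}\hat d\ge\frac12$. Consequently $\langle|\ell_t(d_k)|\rangle\ge c_0m$ for a constant $c_0\in(0,1]$.

Apply $(H_k)$ with $\eta=c_0/4$. Then use (A.8) with $d=d_k$ and
$$\theta=\frac{c_0}{32\Gamma},\qquad\mu\le\frac\theta k,\qquad\beta=2\theta,\qquad\chi_t=\operatorname{sign}\ell_t(d_k).$$
This gives
$$\langle\ell_t(\tilde w_t)\rangle\ge\langle\ell_t(w_t)\rangle+\tfrac12c_0\theta c\,\mu^{k-1}m .$$

To bound the first term, expand $w=\sum_{j\ge1}(\Delta G)^{j-1}\Delta x^0$, where $x^0_t=A^tx_0$. The terms with $j\ge k$ have total $D$-norm at most $2(k\mu\Gamma)^k$. In a term with $j<k$, replacing $G$ by $G_f$ changes it by $o(1)$ in the $D$-norm. By (A.3), the resulting term lies in $O(1)\mathbb QZ_{j-1}$, where $|\ell_t|=O(m_j)=o(m)$. Hence
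$$\langle\ell_t(\tilde w_t)\rangle\ge m\Big(\tfrac12c_0\theta c\,\mu^{k-1}-2(k\mu\Gamma)^k-o(1)\Big)\ge c'm$$
for a sufficiently small constant $\mu$ and some constant $c'>0$.

Set $\tilde\Delta_t=0$ for $M\le t<2M$. All $\tilde\Delta_t$ lie in $\mathbb Q$, so the norm cannot increase along $\tilde x$. Splitting $\tilde x_M$ by $P_s$ and $P_f$ gives
$$\|x_0\|\ge y^\top A^M\tilde x_M\ge\|A^{2M}x_0\|+\sum_{t<M}\ell_t(\tilde w_t)-\|A^MP_f\| .$$
Taking expectations and using (A.2) and (A.7), we obtain $c'Mm\le2nM\delta'+O(e^{-\delta M/2})$. This contradicts (A.5). Thus (A.4) holds, and the theorem follows. ∎

### B. Proof of Theorem 2

Here $O(1)$ denotes a constant depending only on $n$ and $\phi$.

**Step 1: Containers inside $S$.** Let $\delta\ge0$, and let $W$ be a body with $(A+\mathbb Q)S\oplus W\subseteq(1+\delta)S$. The set $\{\Delta:\Delta S\subseteq W\}$ maps $z$ onto $\|z\|W$, so it is $1$-fillable. By Property 2, its Minkowski sum $\mathbb Q'$ with $\mathbb Q$ is $O(1)$-fillable.

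Apply Theorem 1 and Property 1 to $A/(1+\delta)$ and $\mathbb Q'/(1+\delta)$. This gives a body $Z$ with $\mathcal R_{1+\delta}(\mathbb Q'Z)\subseteq O(1)Z$. By (F1), $Z$ may be taken to be a parallelotope. Scale it so that $\max_{z\in Z}\|z\|=1$. Then $\mathbb Q'Z$ contains both $\mathbb QZ$ and $W$, so
$$Z\subseteq S,\qquad\mathcal R_{1+\delta}(\mathbb QZ\oplus W)\subseteq O(1)Z. \tag{A.9}$$
Let $Z_0$ be the set obtained for $\delta=0$ and $W=\mathbb W$.

**Step 2: One container for each time scale.** Cut the list of decay rates wherever two consecutive rates have ratio at least $4$. This produces clusters $j=1,\dots,n_c$, ordered from fast to slow, with $n_c\le n$. Let $\delta_j$ be the smallest rate in cluster $j$, let $P_j$ be the spectral projector of the cluster, and put $\varrho_j=1-\delta_j/2$. Sums of these projectors are written $P_{\le j}$, $P_{>j}$ and $P_{\ge j}$.

Let $Z_j$ be given by (A.9) with $\delta=\delta_j$ and $W=\delta_jS$, and put $D_j=\mathbb QZ_j\oplus\delta_jS$. Lemma 2 gives
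$$\mathcal R_{\varrho_j}(P_{\le j}D_j)\subseteq O(1)Z_j. \tag{A.10}$$

For $0\le l\le4^{-n}/(2\delta_j)$, the restriction of $A^l$ to the range of $P_{\ge j}$ is a contraction whose determinant has modulus at least $2^{-n}$. By Cramer's rule in an Auerbach basis, its inverse has norm $O(1)$. There are at least $4^{-n}/(2\delta_j)$ such integers $l$.

By (A.9) and (A.10), $\mathcal R_{1+\delta_j}(P_{>j}D_j)\subseteq O(1)S$. Applying Lemma 2(c) and keeping only these values of $l$ gives
$$P_{>j}D_j\subseteq O(1)\,\delta_jS. \tag{A.11}$$
In particular, all $\|P_j\|$ are $O(1)$.

Let $b_t=\max\{|A^tx|_{Z_j}:x\in S\cap\operatorname{range}P_j\}$. By (A.10) and Lemma 2(c), $\sum_t\varrho_j^{-t}b_t=O(1/\delta_j)$. Also $b_t\le O(1)b_{t+l}$ for the values of $l$ above. Summing over them gives $b_t\le O(1)\varrho_j^t$, so
$$A^tP_jS\subseteq O(1)\varrho_j^tZ_j. \tag{A.12}$$

**Step 3: A feasible plan.** Put $\varrho_0=1$, $T(k)=\bigoplus_{j\ge0}\varrho_j^kZ_j$ and $\Omega=\mathcal R_1(\mathbb QZ_0\oplus\mathbb W)$. There is $L=L(n,\phi)\ge1$ with
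$$
\Omega\subseteq LZ_0,\qquad A^kS\subseteq LT(k),\qquad\bigoplus_{l<k}A^{k-1-l}\Big(\mathbb W\oplus\bigoplus_{j\ge0}\varrho_j^l\mathbb QZ_j\Big)\subseteq LT(k).
$$
The first two inclusions follow from (A.9) and (A.12). In the third, $\mathbb W$ and the term $j=0$ together contribute a subset of $\Omega$. For $j\ge1$, the component $P_{\le j}$ contributes a subset of $O(1)\varrho_j^kZ_j$, by (A.10). By (A.11) and (A.12), each component $P_i$ with $i>j$ contributes a subset of
$$O(1)\,\delta_j\sum_{l<k}\varrho_j^l\varrho_i^{k-1-l}Z_i\subseteq O(1)\varrho_i^kZ_i,$$
because $\varrho_i-\varrho_j\ge3\delta_j/8$.

Set $\kappa_1=4(n+1)L^2$. Take provisionally $\mathbb Z_j=\Pi Z_j$ and $S_f=\Omega/L$, together with $v=0$ and $\lambda_j(k)=2L\varrho_j^k$. Then $\mathbb E(k)\subseteq2aL^2T(k)$ and $T(k)\subseteq(n+1)S$. For $x\in(1-\varepsilon)S$ it follows that
$$A^kx\oplus\mathbb E(k)\subseteq\tfrac32LT(k)\cap(1-\tfrac\varepsilon2)S .$$

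Moreover, $S_f\subseteq Z_0\subseteq S$ and $AS_f\oplus L^{-1}(\mathbb QZ_0\oplus\mathbb W)=S_f$. Since $a<1/L$, condition (3) holds, with slack in its second inclusion. As $N\to\infty$, the free response and the contributions of the containers $j\ge1$ tend to zero. The rest of $\mathbb E(N)$ lies in $2aL\Omega\subseteq\frac12S_f$. So the terminal constraint holds strictly for some $N$, uniformly in $x$.

Fix this $N$. The slack allows $S_f$ to be replaced by a close inner polytope. It also allows each container to be replaced by the parallelotope $\{(x,u):x\in Z_j,\ \|u-Kx\|_\infty\le\varsigma\}$ with small $\varsigma>0$. ∎

### C. Proof of 4⇒5 in Theorem 3

Suppose that $\mathbb P$ hides a rotation, and that a test $\mathcal T$ contains all plants of order four with $r_*>\kappa$.

Let $0<\nu\le1$, $0<\tau<2$ and $0<\epsilon<1$. Call $(X,Y)$ *admissible* if $Y^\top\mathbb PX$ is within Hausdorff distance $\epsilon^3$ of $[-J,J]$. Admissible pairs exist for every $\epsilon$. Put $\omega=\arcsin\epsilon^4$, $h=\epsilon^5$, $\Theta=\operatorname{diag}(1,\nu)$ and
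$$
H=\begin{bmatrix}0&\Theta\\ \Theta&0\end{bmatrix},\quad
A=\begin{bmatrix}I&0\\0&e^{\omega J}\end{bmatrix}\big(I+h(H-\tau I)\big),\quad
E=\epsilon^3\begin{bmatrix}Y^\top\\0\end{bmatrix},\quad C=[X\ \ 0].
$$
These matrices depend semialgebraically on $(\nu,\tau,\epsilon,X,Y)$. Below, $\epsilon\to0$ with $\nu$, $\tau$ and $r$ fixed, and all estimates are uniform over admissible pairs.

**Averaging.** Every matrix in $A+r\mathbb Q$ has the form
$$\operatorname{diag}(e^{\psi J},e^{\omega J})\big(I+h(H-\tau I)+O(\epsilon^6)\big),\qquad|\psi|\le r\epsilon^3,$$
and every such $\psi$ occurs. Consider $T=\lfloor2\pi/\omega\rfloor$ steps, with accumulated angles $\theta_t=\sum_{l<t}\psi_l$. Since $hT=O(\epsilon)$, their product is
$$
U\left(I+hT\left(\begin{bmatrix}0&\bar\Theta\\ \bar\Theta^\top&0\end{bmatrix}-\tau I+O(\epsilon)\right)\right),\qquad\bar\Theta=\frac1T\sum_{t<T}e^{-\theta_tJ}\Theta e^{\omega tJ}, \tag{A.13}
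$$
where $U$ is a block-diagonal rotation. Uniformly over unit vectors $\hat\xi_1,\hat\xi_2$,
$$
\hat\xi_1^\top\bar\Theta\hat\xi_2\le\frac1T\sum_{t<T}|\Theta e^{\omega tJ}\hat\xi_2|=\Lambda(\nu)+o(1), \tag{A.14}
$$
where
$$\Lambda(\nu)=\frac1{2\pi}\int_0^{2\pi}\sqrt{\cos^2s+\nu^2\sin^2s}\;ds .$$

**The case $\tau>\Lambda(\nu)$.** Take $r=\kappa+1$. For small $\epsilon$, all products (A.13) have Euclidean norm uniformly below $1$. Hence $A$ is Schur, $r_*>\kappa$, and the plant belongs to $\mathcal T$.

**The case $\tau<\Lambda(\nu)$.** Take $r=\frac12$. Write a nonzero state as $(\xi_1,\xi_2)$, with $\xi_i=|\xi_i|\hat\xi_i$ and $|\hat\xi_i|=1$. The direction of $\Theta e^{\omega tJ}\hat\xi_2$ turns by at most $\omega/\nu=o(\epsilon^3)$ per step. The angles $\psi_t$ can therefore align $e^{\theta_tJ}\hat\xi_1$ with it within $O(\epsilon^{-3})=o(T)$ steps, and keep it aligned afterwards. This attains (A.14) up to $o(1)$.

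Apply (A.13) to the state and take the inner product with $U(\hat\xi_1,\hat\xi_2)$. It shows that $|\xi_1|+|\xi_2|$ grows by a factor of at least $1+hT(\Lambda(\nu)-\tau-o(1))>1$. Repeating this gives an unbounded trajectory. So, for small $\epsilon$, the triple does not belong to $\mathcal T$.

**Conclusion.** Consider the pairs $(\nu,\tau)$ for which $(A,E,C)\in\mathcal T$ for all sufficiently small $\epsilon$ and all admissible $(X,Y)$. By (F4), they form a semialgebraic set. By the two cases, the infimum of its fiber over $\nu$ is $\Lambda(\nu)$. Thus $\Lambda$ is semialgebraic. However,
$$
\Lambda(\nu)-\frac2\pi=\frac1{2\pi}\int_0^{2\pi}\frac{\nu^2\sin^2s}{\sqrt{\cos^2s+\nu^2\sin^2s}+|\cos s|}\,ds .
$$
The denominator is comparable to $|\cos s|+\nu$, so this expression is comparable to $\nu^2\log(1/\nu)$ as $\nu\downarrow0$. This contradicts (F4). ∎
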